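# The Price of Preserving Near-Fragments in Clustering Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A data fragment is a maximal set of points that no input clustering splits. Wu *et al.* proved, for a comparison measure and for a mutual information measure, that an optimal consensus never splits a fragment. We ask what can be guaranteed for sets that only a few inputs split. A random consensus is called $L$-proportional if it splits every set, and joins every pair, with probability at most $L$ times the fraction of inputs that do so. For the comparison measure and every $L\ge1$, we prove that the worst-case ratio between the least expected cost of such a consensus and the unconstrained optimum lies between $1+1/(4L)$ and $1+200/L$. The upper bound is independent of the numbers of points, inputs, and clusters. It holds relative to any starting partition and is attained with an expected number of arithmetic operations polynomial in the input size and $L$. For the mutual information measure of Wu *et al.*, in contrast, no fixed $L$ guarantees any positive fraction of the optimum.**

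***Index Terms*—Clustering aggregation, comparison measure, correlated sampling, data fragment, median partition, mutual information, unanimity.**

## I. Introduction

Suppose that $H$ clusterings of a set $X$ of $N$ points are given. Clustering aggregation seeks one partition of $X$ that agrees with them as well as possible. Wu *et al.* [1] proved that, under two goodness measures, an optimal partition keeps together any points that all the inputs keep together. They used this to aggregate data fragments in place of points.

The guarantee is fragile. If a single input separates two points, then every optimal partition may separate them, however many other inputs join them (Section II-B). This paper determines, up to a constant factor, what it costs to protect such near-unanimous agreements.

### A. Related Work

The relevant studies fall into four groups.

- Exact fragments. For pairs and the comparison measure, preserving fragments is the Pareto property of the median procedure [2]. Vega-Pons and Avesani [3] extend pruning by fragments to further measures.
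- Approximation and sampling. The comparison measure is the objective of Gionis *et al.* [4]. A random input is a 2-approximation, and Ailon *et al.* [5] obtain $4/3$. Cordner and Kollios [6] study aggregation of a sample of the inputs. Azgor *et al.* [7] obtain a $(1.21+\epsilon)$-approximation. Their Lemma 2.5 shows that an optimal consensus of $t\ge25$ independently sampled inputs has expected ratio at most $1+5/\sqrt t$.
- Separation guarantees. Dwork *et al.* [8] require similar individuals to be treated similarly. Brubach *et al.* [9] bound the probability that a $k$-center clustering splits a pair or a community in terms of its diameter, losing a factor $O(\log k)$. Our splitting condition adapts theirs, with the vote of the inputs replacing the diameter.
- Smoothing and rounding. We use projection onto a simplex as a smooth maximum [10], [11], correlated rejection sampling [12], and rounding by exponential clocks [13], [14]. Obtaining stability from regularization is also a known principle; see [15] for stability under changes of weights.

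### B. Notion of Near-Fragments

For a nonempty set $S\subseteq X$, let $\delta(S)$ be the fraction of inputs that split $S$. Informally, $S$ is a *near-fragment* if $\delta(S)$ is small. Can a nearly optimal consensus split every set $S$ with probability only $O(\delta(S))$?

We have not found this question in the literature, but earlier results combine to give a partial answer. By [1], an optimal consensus of $L$ sampled inputs splits $S$ only if one of those inputs does, which has probability at most $L\delta(S)$. By [7], its expected ratio is $1+O(1/\sqrt L)$.

We show that the optimal ratio under the comparison measure is $1+\Theta(1/L)$. The rate $1/L$ cannot be reached by any consensus assembled from the fragments of $L$ inputs. We also show that the mutual information half of the result of [1] has no such robust version.

Section II gives the definition and an example. Section III states the results and proves the upper bound. Section IV summarizes the algorithm. Section V proves the lower bounds, and Section VI concludes.

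## II. Near-Fragments in Clustering Aggregation

### A. Definition

The inputs are $\pi_1,\dots,\pi_H$, with repetitions allowed. Table I lists the notation. The function $d$ satisfies the triangle inequality.

**TABLE I. Notation**

| Notation | Description |
|---|---|
| $d(u,v)$ | $\delta(\{u,v\})$, the fraction of inputs separating $u$ and $v$ |
| $a(u,v)$ | $1-d(u,v)$, the fraction of inputs joining $u$ and $v$ |
| $w(u,v)$ | $a(u,v)-d(u,v)$ |
| $\pi_i[u]$, $n_i(u)$ | The cluster of $\pi_i$ containing $u$, and its size |
| $s(u)$ | $\sum_v a(u,v)=\frac1H\sum_i n_i(u)$ |

*Definition:* Let $L\ge1$. A random partition $\rho$ of $X$ is *$L$-proportional* if

- (P1) $\Pr[\rho\text{ splits }S]\le L\,\delta(S)$ for every nonempty $S\subseteq X$;
- (P2) $\Pr[\rho\text{ joins }u\text{ and }v]\le L\,a(u,v)$ for all $u,v\in X$.

A uniformly random input is 1-proportional. The factor $L$ in (P1) does not grow with $|S|$.

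Randomization is necessary. Let $X=\{0,\dots,H\}$ with $H>L$, and let input $i$ cut this line between $i-1$ and $i$. A deterministic partition satisfying (P1) joins all neighbors. It therefore joins $0$ and $H$, which violates (P2).

### B. An Illustrative Example

Let $y\in(0,1)$ be rational and $M\ge2$. The data consist of two sets $A,B$ of size $M$ and two further points $u,v$. The inputs are

- $\{A\cup\{u\},\,B\cup\{v\}\}$, with frequency $y$;
- $\{A\cup\{u,v\},\,B\}$ and $\{A,\,B\cup\{u,v\}\}$, each with frequency $(1-y)/2$.

Let $D(\pi)$ be the average number of ordered pairs on which $\pi$ disagrees with an input. The first partition above has $D=(4M+2)(1-y)$.

Consider any $\pi$ that splits neither $A$ nor $B$. If it joins $A$ and $B$, then $D(\pi)\ge2M^2\ge4M$. Otherwise, the pairs between $u$ and $A\cup B$ contribute $2M(1-y)$, $2M(1+y)$, or $2M$, according as $u$ is placed with $A$, with $B$, or with neither. The same holds for $v$ with $A$ and $B$ exchanged. Hence

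$$D(\pi)\ge 4M\big(1-y\cdot\mathbf 1[\pi\text{ separates }u,v]\big).\tag{1}$$

Take $H\ge3$ odd, $y=1/H$, and $M\ge H$. By [1], an optimal partition splits neither $A$ nor $B$. By (1), it then separates $u$ and $v$, although only one of the $H$ inputs does.

## III. Main Theory and Its Proof

### A. Goodness Measures

*1) Comparison Measure:* The measure of [1], [4], divided by $H$, is

$$D(\pi)=\sum_{(u,v)\in X^2}\big(a(u,v)-w(u,v)\,\mathbf 1[\pi\text{ joins }u,v]\big).\tag{2}$$

Let $D^*$ be its minimum. A pair contributes either $a(u,v)$ or $d(u,v)$, so

$$\sum_{u,v}\min\{a(u,v),d(u,v)\}\le D^*.\tag{3}$$

*2) Mutual Information Measure:* Let $I(\pi;\pi_i)$ be the mutual information between the two cluster labels of a uniformly random point. The second measure of [1], which is to be maximized, is

$$\Phi(\pi)=\sum_{i=1}^H\frac{N\,I(\pi;\pi_i)}{\log|\pi|+\log|\pi_i|}.$$

A term with zero numerator is taken as zero. Logarithms are natural unless a base is shown.

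### B. Main Theorems

Let $\alpha(L)$ be the supremum, over all ensembles with $D^*>0$, of the least value of $\mathbb E D(\rho)/D^*$ among $L$-proportional $\rho$.

***Theorem 1:*** For every ensemble, every partition $\pi_0$, and every $L\ge1$, there is an $L$-proportional random partition $\rho$ with

$$\mathbb E D(\rho)\le\min\{2,\ 1+200/L\}\,D(\pi_0).$$

It can be sampled with an expected number of real arithmetic operations and random draws polynomial in $N$, $H$, and $L$.

***Theorem 2:*** For every $L\ge1$,

$$\alpha(L)\ge1+\big(\sqrt L-\sqrt{L-1}\big)^2>1+\frac1{4L}.$$

This holds even if every input has two clusters and only (P1) for pairs is required.

Together the theorems give $\alpha(1)=2$ and $\alpha(L)=1+\Theta(1/L)$.

***Theorem 3:*** For every integer $t\ge1$ there is an ensemble of $12t$ bipartitions with $D^*>0$ and the following property. Whichever $t$ inputs are chosen, every partition that splits none of their fragments has $D\ge\big(1+1/(12\sqrt t)\big)D^*$.

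***Theorem 4:*** For every $L\ge1$ and $\gamma>0$ there is an ensemble, with at most two clusters per input and $\max\Phi>0$, on which every random partition satisfying (P1) for pairs has $\mathbb E\Phi(\rho)\le\gamma\max\Phi$.

### C. Proof of Theorem 1

A random input has expected cost $\sum_{u,v}2a(u,v)d(u,v)\le2D^*$ by (3). This settles the case $L\le200$. If $D(\pi_0)=0$, all the inputs equal $\pi_0$ and we return it. From now on assume $L>200$ and $D_0:=D(\pi_0)>0$, and put

$$\varepsilon=96/L<0.48,\qquad t=\lceil\log_2L\rceil+1\le L/20.$$

We soften $\pi_0$ by minimizing a regularized cost, and then round. The difficulty is to choose the strength of the regularizer at each point $u$. It must be $O(\varepsilon s(u))$ to keep the cost low. It must be at least of order $\varepsilon$ times the mass of the clusters competing for $u$ to make the solution smooth. It must also rarely vary within a near-fragment. The mean $s(u)$ can fail the last requirement, because one input with a huge cluster can dominate it. We use a random quantile instead.

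*1) Choice of Scales:*

***Lemma 1:*** There is a random function $\sigma:X\to\{1,\dots,N\}$ such that:

1. always, for each $u$, $\sigma(u)\le5s(u)$ and at most $H/4$ inputs have $n_i(u)>\sigma(u)$;
2. for each $S$, $\Pr[\sigma\text{ is not constant on }S]\le60\,\delta(S)$.

*Proof:* See Appendix A. ∎

Fix an outcome $\sigma$ and put $\lambda_u=\varepsilon\sigma(u)/5$. Then $\varepsilon/5\le\lambda_u\le\varepsilon s(u)$.

*2) Soft Assignments:* Let $K=|\pi_0|$ and $\mathcal P=\{z\in\mathbb R^K:z\ge0,\ \sum_cz_c\le1\}$. A *soft assignment* $p$ gives each point $u$ a vector $p_u\in\mathcal P$. The remainder $p_u(0)=1-\sum_{c\ge1}p_u(c)$ is the weight of a *blank* label. Inner products and Euclidean norms use only the coordinates $c\ge1$. For $c\ge1$ define

$$m_c=\sum_vp_v(c),\qquad g_c(u)=\sum_vw(u,v)\,p_v(c).$$

Define a new soft assignment $T(p)$ by

$$T(p)_u=\operatorname{Proj}\big(g(u)/\lambda_u\big),$$

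where Proj is the Euclidean projection onto $\mathcal P$. Explicitly, $\operatorname{Proj}(z)_c=(z_c-\mu(z))_+$, where $\mu(z)$ is the least $\mu\ge0$ with $\sum_c(z_c-\mu)_+\le1$. The threshold $\mu(z)$ is nondecreasing in each coordinate of $z$. The blank weight of $\operatorname{Proj}(z)$ equals $(1-\sum_c(z_c)_+)_+$, so it is nonincreasing in each coordinate.

***Lemma 2:*** Let $p$ be any soft assignment, let $\delta=\delta(S)\le1/200$, and let $u_0\in S$. There are numbers $\ell_c$ with

$$\ell_c\le g_c(u)\le\ell_c+2\delta m_c\qquad(u\in S,\ c\ge1)$$

such that the set $\mathcal A=\{c:\ell_c+2\delta m_c>0\}$ satisfies $\sum_{c\in\mathcal A}m_c\le0.16\,L\lambda_{u_0}$.

*Proof:* Let $\mathcal I$ be the set of inputs that do not split $S$, and put

$$b_c=\frac1H\sum_{i\in\mathcal I}\ \sum_{v\in\pi_i[u_0]}p_v(c),\qquad \ell_c=2b_c-m_c.$$

We have $g_c(u)=\frac2H\sum_i\sum_{v\in\pi_i[u]}p_v(c)-m_c$. For $u\in S$ and $i\in\mathcal I$, the clusters $\pi_i[u]$ and $\pi_i[u_0]$ coincide. The other inputs contribute between $0$ and $2\delta m_c$. This proves the first claim.

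Put $m=\sum_{c\in\mathcal A}m_c$. Each $c\in\mathcal A$ has $b_c>(\frac12-\delta)m_c$. If $m>\sigma(u_0)$, then Lemma 1 gives

$$\Big(\frac12-\delta\Big)m\le\sum_{c\in\mathcal A}b_c\le\frac1H\sum_i\min\{n_i(u_0),m\}\le\frac m4+\frac{3\sigma(u_0)}4.$$

So in all cases $m\le3\sigma(u_0)/(1-4\delta)\le15\lambda_{u_0}/(0.98\,\varepsilon)\le0.16\,L\lambda_{u_0}$. ∎

***Lemma 3:*** Let $q=T(p)$ for any soft assignment $p$.

1. If $\delta(S)\le1/200$ and $\sigma$ is constant on $S$, then with $\theta=0.32\,L\delta(S)$,
$$\sum_{c=0}^K\min_{u\in S}q_u(c)\ge1-\theta,\qquad\sum_{c=0}^K\max_{u\in S}q_u(c)\le1+\theta.$$
2. For all $u,v$, $\langle q_u,q_v\rangle\le0.32\,L\,a(u,v)$.

*Proof:* For part 1, let $\lambda$ be the common value of $\lambda_u$ on $S$. Put $z_c^-=\ell_c/\lambda$ and $z_c^+=(\ell_c+2\delta(S)m_c)/\lambda$. Let $q^\pm=\operatorname{Proj}(z^\pm)$ and $\mu^\pm=\mu(z^\pm)$. For every $\mu\ge0$, only labels in $\mathcal A$ contribute to the following sum, so Lemma 2 gives

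$$\sum_{c\ge1}\big[(z_c^+-\mu)_+-(z_c^--\mu)_+\big]\le\theta.\tag{4}$$

By monotonicity, for $u\in S$ and $c\ge1$,

$$(z_c^--\mu^+)_+\le q_u(c)\le(z_c^+-\mu^-)_+,\qquad q^+(0)\le q_u(0)\le q^-(0).$$

By (4) with $\mu=\mu^+$, the lower bounds sum to at least $1-\theta$. By (4) with $\mu=\mu^-$, the upper bounds sum to at most $1+\theta$.

For part 2, the triangle inequality gives $w(u,x)+w(v,x)\le2a(u,v)$ for every $x$. Hence $g_c(u)+g_c(v)\le2a(u,v)m_c$. If $q_u(c)q_v(c)>0$, then $g_c(u)$ and $g_c(v)$ are both positive, and

$$q_u(c)q_v(c)\le g_c(u)/\lambda_u\le2a(u,v)\,m_c/\lambda_u.$$

Sum over these labels and apply Lemma 2 with $S=\{u\}$. ∎

Define the soft cost

$$Q(p)=\sum_{u,v}\big(a(u,v)-w(u,v)\langle p_u,p_v\rangle\big).$$

***Lemma 4:*** With $O(N^2L^3)$ evaluations of $T$, one can find a soft assignment $p$ such that $q=T(p)$ satisfies

$$Q(q)\le\frac{1+1/L}{1-\varepsilon}\,D_0.$$

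*Proof:* See Appendix B. ∎

*3) Rounding:* Draw $t$ inputs independently and uniformly, and call their fragments *blocks*. For each block, draw fresh independent unit exponential variables $W_0,\dots,W_K$. Each point $u$ of the block takes the label $c$ that minimizes $W_c/q_u(c)$, where division by zero gives $\infty$.

For each $c\ge1$, all points of $X$ with label $c$ form one cluster. The blank points of each block form one further cluster. Call the resulting partition $\rho$. Using separate variables in each block keeps distant points almost independent.

***Lemma 5:*** For any fixed $q$, all $u,v$, and all $S$,

$$\langle q_u,q_v\rangle\le\Pr[\rho\text{ joins }u,v]\le\langle q_u,q_v\rangle+a(u,v)^t,\tag{5}$$

$$\Pr[\rho\text{ splits }S]\le t\,\delta(S)+1-\frac{\sum_{c=0}^K\min_{u\in S}q_u(c)}{\sum_{c=0}^K\max_{u\in S}q_u(c)}.\tag{6}$$

*Proof:* See Appendix C. ∎

*4) Completion of the Proof:* Draw $\sigma$, compute $q$ by Lemma 4, and round it with independent randomness.

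Condition (P1) is trivial if $\delta(S)\ge1/L$. Otherwise $\delta(S)<1/200$. Lemma 1, Lemma 3, (6), and the inequality $(1-\theta)/(1+\theta)\ge1-2\theta$ give

$$\Pr[\rho\text{ splits }S]\le(60+t+0.64L)\,\delta(S)\le(0.3+0.05+0.64)L\,\delta(S)\le L\,\delta(S).$$

For (P2), Lemma 3 and (5) bound the joining probability by $(0.32L+1)a(u,v)\le L\,a(u,v)$.

For the cost, condition on $\sigma$. By the left inequality in (5), a pair with $w\ge0$ contributes no more to $\mathbb ED(\rho)$ than to $Q(q)$. A pair with $w<0$ has $a<1/2$ and contributes at most $a^t\le2^{1-t}a\le a/L$ more. By (3) and Lemma 4,

$$\mathbb ED(\rho)\le\Big(\frac{L+1}{L-96}+\frac1L\Big)D_0\le\Big(1+\frac{97}{0.52L}+\frac1L\Big)D_0\le\Big(1+\frac{200}L\Big)D_0.$$

The running time is analyzed in Section IV-B. ∎

## IV. Proportional Clustering Aggregation

### A. Algorithm

**Algorithm 1: Steps of Proportional Aggregation**

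**Input:** $\pi_1,\dots,\pi_H$, a partition $\pi_0$, and $L\ge1$.
**Output:** an $L$-proportional consensus.
**Steps:**

1) If $L\le200$ or $D(\pi_0)=0$, return a uniformly random input.
2) Draw $\sigma$ as in Appendix A.
3) Let $p$ be the indicator assignment of $\pi_0$.
4) Put $h=T(p)-p$. If $N\sum_u\|h_u\|^2>D(\pi_0)/L$, replace $p$ by $p+\frac{\varepsilon}{10N}h$ and repeat this step.
5) Round $q=T(p)$ as in Section III-C, and return the result.

A mixture of $L$-proportional partitions is $L$-proportional, so $\pi_0$ may itself be random. Thus any approximation algorithm for $D$, including those of [5] and [7], can be made $L$-proportional at the cost of a factor $1+200/L$ in expectation.

### B. Computational Complexity Analysis

Computing $d$ takes $O(N^2H)$ operations. Step 2 sorts $N$ lists of length $H$ and makes at most $20N$ draws in expectation. One evaluation of $T$ takes $O(N^2K)$ operations, so Step 4 takes $O(N^4KL^3)$. Step 5 takes $O(N^2(t+K))$. These bounds establish polynomiality. We make no claim about practical speed.

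### C. A Deterministic Consequence

Assign arbitrary weights $\beta_S\ge0$ to the nonempty subsets of $X$. Let $\operatorname{cut}(\pi)$ be the total weight of the sets that $\pi$ splits, and let $\bar C$ be its average over the inputs. Boundary length in image segmentation is one such function.

***Corollary:*** For every $\gamma\in(0,1]$, some partition satisfies both $D\le(1+\gamma)D^*$ and $\operatorname{cut}\le(800/\gamma)\bar C$.

*Proof:* Apply Theorem 1 with an optimal $\pi_0$ and $L=400/\gamma$. The nonnegative variables $(D(\rho)-D^*)/(\gamma D^*)$ and $\operatorname{cut}(\rho)/(2L\bar C)$ each have mean at most $1/2$. If a denominator is zero, its numerator vanishes almost surely and that variable is omitted. In some outcome their sum is at most 1. ∎

The order $1/\gamma$ is necessary. In Section II-B take $y=\gamma<1$ rational and $M$ large, with weight 1 on each of $A$, $B$, and $\{u,v\}$. Then $\bar C=\gamma$. By (1), every partition with $D\le(1+\gamma)D^*$ has cut at least 1.

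## V. Worst-Case Ensembles

### A. Proof of Theorem 2

Use the example of Section II-B. Condition (P1) for pairs forces $A$ and $B$ to remain whole, and it allows $u,v$ to be separated with probability at most $Ly$. By (1), $\mathbb ED(\rho)\ge4M(1-Ly^2)$, whereas $0<D^*\le(4M+2)(1-y)$. Letting $M\to\infty$ gives

$$\alpha(L)\ge\frac{1-Ly^2}{1-y}.$$

Put $r=\sqrt{1-1/L}$ and let $y\to1-r$ through rationals in $(0,1)$. The right side tends to

$$\frac2{1+r}=1+\big(\sqrt L-\sqrt{L-1}\big)^2=1+\frac1{(\sqrt L+\sqrt{L-1})^2}>1+\frac1{4L}.\qquad∎$$

### B. Proof of Theorem 3

Let $H=12t$. The data consist of sets $A,B$ of size $M$ and the points $z\in\{\pm1\}^H$. Input $i$ has two clusters: $A$ with all $z$ having $z_i=1$, and $B$ with the remaining $z$. The inputs differ, so $D^*>0$.

Consider a partition that keeps $A$ and $B$ whole and apart. Let $f(z)$ be $1$, $-1$, or $0$ according as $z$ is placed with $A$, with $B$, or with neither. Write $Y=\sum_iz_i$. The pairs between $z$ and $A\cup B$ contribute $2M(1-f(z)Y/H)$ to $D$. The pairs within the cube contribute at most $4^H$ in total.

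For uniform $z$, we have $\mathbb EY^2=H$ and $\mathbb EY^4\le3H^2$. Hölder's inequality then gives $\mathbb E|Y|\ge\sqrt{H/3}=2\sqrt t$. Choosing $f=\operatorname{sign}Y$ yields

$$D^*\le2^{H+1}M\,(1-2\sqrt t/H)+4^H.$$

Now let $\pi$ split no fragment of $t$ chosen inputs. Then $A$ and $B$ are whole. If they are joined, $D(\pi)\ge2M^2$. Otherwise $f$ depends only on the $t$ chosen coordinates, so $\mathbb E[fY]\le\sqrt t$ by the Cauchy–Schwarz inequality. For large $M$, both cases give

$$D(\pi)\ge2^{H+1}M\,(1-\sqrt t/H).$$

As $M\to\infty$, the ratio of the two bounds tends to $(1-\sqrt t/H)/(1-2\sqrt t/H)$. This is strictly greater than $1+\sqrt t/H=1+1/(12\sqrt t)$. ∎

### C. Proof of Theorem 4

Fix a rational $y$ with $0<y<\min\{1,\gamma/(3L)\}$. Let $X=\{1,\dots,n\}\times\{\pm1\}$, and call $(j,1)$ and $(j,-1)$ *twins*. Define a random labeling $\xi:X\to\{\pm1\}$ independently for each $j$. With probability $y$, each twin is labeled by its own sign. Otherwise both receive the same uniformly random label.

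The ensemble lists the partitions induced by $\xi$, with multiplicities proportional to their probabilities. Twins have $d=y$. For a partition $\pi$ with $k\ge2$ clusters,

$$\Psi(\pi):=\frac{\Phi(\pi)}{NH}=\frac{\mathbb E_\xi I(\pi;\xi)}{\log(2k)},$$

and $\Psi=0$ when $k=1$.

For a cluster $C$, let $\xi(C)$ be the sum of its labels, and let $e_C$ be the number of twin pairs with exactly one member in $C$. Then $|\mathbb E\xi(C)|\le ye_C$ and $\operatorname{Var}\xi(C)\le2|C|$.

The mutual information is at most the average relative entropy, with respect to the uniform distribution, of the label distributions in the clusters. Relative entropy is at most the $\chi^2$ divergence, which equals $(\xi(C)/|C|)^2$ for cluster $C$. Using $e_C\le|C|$,

$$\mathbb E_\xi I(\pi;\xi)\le\sum_C\frac{y^2e_C^2+2|C|}{N|C|}\le y^2F(\pi)+\frac kn,$$

where $F(\pi)$ is the fraction of twin pairs that $\pi$ separates. Use this bound when $k\le\sqrt n$, and use $I\le\log2$ otherwise. For every $\pi$ we obtain

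$$\Psi(\pi)\le y^2F(\pi)+n^{-1/2}+2/\log n.$$

Under (P1), $\mathbb EF(\rho)\le Ly$. Hence $\mathbb E\Psi(\rho)\le Ly^3+o(1)$ as $n\to\infty$, uniformly in $\rho$.

For the partition by sign, the law of large numbers and bounded convergence show that $\mathbb E_\xi I$ tends to the relative entropy of $(\frac{1+y}2,\frac{1-y}2)$ with respect to the uniform distribution. By Pinsker's inequality this is at least $y^2/2$. Since $2\log4<3$, we have $\max\Psi\ge y^2/3$ for large $n$. The ratio $\mathbb E\Psi(\rho)/\max\Psi$ is therefore at most $3Ly+o(1)$, which is below $\gamma$ for large $n$. ∎

### D. Discussion

Theorem 1 needs $d$ to come from an ensemble. The triangle inequality alone does not suffice. Take a family of 3-regular expanders on $N$ vertices, put $d=\min\{1,\ 2\operatorname{dist}/\log_2N\}$, and define $D$ by (2). Only $O(N^{3/2})$ pairs have $d<1$, so the partition into singletons costs $O(N^{3/2})$.

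Suppose that each pair is separated with probability at most $Ld$, for a fixed $L$. Then the expected fraction of cut edges tends to zero. By expansion, with probability tending to one some cluster contains more than half of the vertices. Such a cluster costs $\Omega(N^2)$. The approximation ratio is thus unbounded for general metrics.

## VI. Conclusion

Under the comparison measure, the protection that an optimal consensus gives to fragments extends to all sets, in proportion to the vote against them. The worst-case relative price of a proportionality factor $L$ is $\Theta(1/L)$, regardless of the size of the data or of the ensemble. Under the mutual information measure of [1], no fixed $L$ guarantees a positive fraction of the optimum. We have not optimized the constant 200, and the exact value of $\alpha(L)$ for $L>1$ remains open.

## Appendix A

*Proof of Lemma 1:* For each point $u$, order the inputs by decreasing $n_i(u)$, breaking ties by index. Let $k_u(i)$ be the number of inputs that precede $i$.

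A *draw* is a uniformly random pair $(i,\zeta)\in\{1,\dots,H\}\times[0,1)$. Its *rank at $u$* is $r_u=(k_u(i)+\zeta)/H$, which is uniform on $[0,1)$. The point $u$ *accepts* the draw if $r_u\in[1/5,1/4]$. Use one sequence of independent draws for all points, and set $\sigma(u)=n_i(u)$ for the first draw $(i,\zeta)$ that $u$ accepts.

For that draw, at least $k_u(i)+1>H/5$ inputs $j$ have $n_j(u)\ge\sigma(u)$. Hence $s(u)\ge\sigma(u)/5$. At most $k_u(i)\le H/4$ inputs have $n_j(u)>\sigma(u)$. This proves part 1.

For part 2, we may assume $\delta=\delta(S)<1/60$. Let $\mathcal I$ be the set of inputs that do not split $S$. For $i\in\mathcal I$, the value $n_i(u)$ is the same for all $u\in S$. All points of $S$ therefore order $\mathcal I$ in the same way. Let $k(i)$ count the members of $\mathcal I$ that precede $i$, and put $r=(k(i)+\zeta)/H$. Then

$$r\le r_u\le r+\delta\qquad(u\in S).$$

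Moreover, for any interval inside $[0,1-\delta)$, the probability that $i\in\mathcal I$ and $r$ lies in the interval equals its length.

Call a draw *good* if $i\in\mathcal I$ and $r\in[1/5,\,1/4-\delta]$. This has probability $1/20-\delta$, and every point of $S$ accepts a good draw. If some point of $S$ accepts a draw, then either $i\notin\mathcal I$, or $i\in\mathcal I$ and $r\in[1/5-\delta,\,1/4]$. This has probability at most $1/20+2\delta$.

The first draw accepted by any point of $S$ is therefore good with probability at least

$$\frac{1/20-\delta}{1/20+2\delta}\ge1-60\delta.$$

In that event $\sigma$ is constant on $S$. ∎

## Appendix B

*Proof of Lemma 4:* Define

$$J(p)=Q(p)-\sum_u\lambda_u\big(1-\|p_u\|^2\big).$$

The subtracted term is controlled by the cost itself:

$$\sum_us(u)\big(1-\|p_u\|^2\big)=\sum_{u,v}a(u,v)\Big(1-\frac{\|p_u\|^2+\|p_v\|^2}2\Big)\le\sum_{u,v}a(u,v)\big(1-\langle p_u,p_v\rangle\big)\le Q(p).$$

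The last step holds because the difference is $\sum_{u,v}d(u,v)\langle p_u,p_v\rangle\ge0$. Since $\lambda_u\le\varepsilon s(u)$ and $\|p_u\|\le1$,

$$J(p)\ge(1-\varepsilon)Q(p)\ge0.\tag{7}$$

The indicator assignment of $\pi_0$ has $J=Q=D_0$.

Let $h=T(p)-p$ and $\|h\|^2=\sum_u\|h_u\|^2$. For $0\le\eta\le1$, the point $p+\eta h$ is a soft assignment, and

$$J(p+\eta h)-J(p)=2\eta\sum_u\langle\lambda_up_u-g(u),h_u\rangle+\eta^2\Big(\sum_u\lambda_u\|h_u\|^2-\sum_{u,v}w(u,v)\langle h_u,h_v\rangle\Big).$$

The variational inequality for the projection gives $\langle\lambda_uT(p)_u-g(u),h_u\rangle\le0$. Equivalently,

$$\langle\lambda_up_u-g(u),h_u\rangle\le-\lambda_u\|h_u\|^2.$$

Also $|w|\le1$, so the double sum has absolute value at most $N\|h\|^2$. Using $2\eta-\eta^2\ge\eta$ and $\lambda_u\ge\varepsilon/5$, we obtain

$$J(p+\eta h)\le J(p)-\big(\eta\varepsilon/5-\eta^2N\big)\|h\|^2.\tag{8}$$

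Run Step 4 of Algorithm 1, in which $\eta=\varepsilon/(10N)$. By (8), each update lowers $J$ by at least

$$\frac{\varepsilon^2\|h\|^2}{100N}>\frac{\varepsilon^2D_0}{100N^2L}.$$

By (7), there are at most $100N^2L/\varepsilon^2=O(N^2L^3)$ updates. At termination, (8) with $\eta=1$ gives

$$J(T(p))\le J(p)+N\|h\|^2\le(1+1/L)D_0.$$

Applying (7) to $T(p)$ completes the proof. ∎

## Appendix C

*Proof of Lemma 5:* Let $S$ lie in one block, and let $c\in\{0,\dots,K\}$ have $q_u(c)>0$ for all $u\in S$. Put $\tau_j=\max_{u\in S}q_u(j)/q_u(c)$. Up to a null event, all points of $S$ take label $c$ exactly when $W_j>\tau_jW_c$ for every $j\ne c$. As in [14], this has probability

$$\mathbb E\exp\Big(-W_c\sum_{j\ne c}\tau_j\Big)=\frac1{1+\sum_{j\ne c}\tau_j}=\frac1{\sum_{j=0}^K\tau_j}.\tag{9}$$

For $S=\{u\}$, (9) equals $q_u(c)$. Points in different blocks are labeled independently, so they are joined with probability exactly $\langle q_u,q_v\rangle$.

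For $S=\{u,v\}$, the denominator in (9) is at most

$$1+\frac{1-q_u(c)}{q_u(c)}+\frac{1-q_v(c)}{q_v(c)}\le\frac1{q_u(c)q_v(c)}.$$

Points in the same block are therefore joined with probability at least $\langle q_u,q_v\rangle$. Two points share a block with probability $a(u,v)^t$, and (5) follows.

For general $S$, (9) is at least

$$\frac{\min_{u\in S}q_u(c)}{\sum_{j=0}^K\max_{u\in S}q_u(j)}.$$

This lower bound is trivially valid when its numerator is zero. A set that lies in one block and receives one label is not split. The set $S$ fails to lie in one block with probability at most $t\,\delta(S)$. Summing over $c$ gives (6). ∎
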